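# Deletion budgets under rehashing: Tight false-positive limits for key-aware filtering of idealized green-list watermarks

Claude

*Autonomous unpublished manuscript*

## Abstract

Signature filtering (Hong, Chen and Yu, 2026) deletes tokens from a text and repeats the watermark test. Its analysis shows that about $\sqrt n$ color-aware deletions can cause a false positive, and presents this scale as a general limit of color-based detection. That analysis lets surviving tokens keep their colors. We determine the limit when colors are recomputed from the $h$ preceding tokens. We assume an ideal hash, natural text without repeated tokens, a filter that can query the key, and independent watermarked colors with green rate $\gamma+\varepsilon$. When $\varepsilon^2n$ exceeds a constant, $\Theta(1+\tau n)$ deletions are necessary and sufficient to defeat the best color-based detector. As $h$ grows, $\tau$ is successively $\varepsilon/\sqrt{h+1}$, $1/(h+1)$, and $\varepsilon^2/\ln(e/\varepsilon)$. For weak watermarks and short contexts, $\sqrt n$ therefore becomes $\sqrt{n/(h+1)}$. We also obtain the exact leading constant when $\varepsilon\to0$, $\varepsilon^2h\to\infty$, and $\tau n\to\infty$. The impossibility results rest on a backtracking filter that reproduces the whole watermarked color distribution. Two linear-time detectors give the matching guarantees.

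## 1. Introduction

A green-list detector colors each token with a keyed hash and flags texts that contain too many green tokens (Kirchenbauer et al., 2023). Hong, Chen and Yu (2026) add a second stage, called *signature filtering*: if the first test fails, selected tokens are removed and the test is run again. Their signatures are optimized using green counts, so the deletions can depend on the key. This raises the question of how many deletions a detector can allow before natural text is flagged.

For color-aware deletions, Theorems 2 and 3 of Hong et al. give the scale $\sqrt n$ for the z-test. Their discussion attributes the same limit to every test based on colors, without proving a statement about all tests. Their calculations also assume that a deletion leaves the other colors unchanged. If the hash reads $h$ preceding tokens and the residual text is hashed again, one deletion redraws the next $h$ colors. The filter can try many deletion positions and keep the one it prefers.

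This extra power does not immediately give a limit for all detectors. A filter that maximizes the green count leaves bursts of green tokens, which another detector could discount. To defeat every detector, a filter must reproduce the distribution of watermarked colors.

**Research objectives and contributions.** We ask how large the safe deletion budget can be made by changing the detector. All results use the ideal-hash model of Sec. 3, with a key-aware filter and natural text whose tokens are distinct. Here $n$ is the residual length and $\varepsilon$ is the excess green rate of the watermark.

- *A limit for all color-based detectors.* A backtracking procedure reproduces the watermarked color law exactly while skipping $O(1+\tau n)$ tokens in expectation, with $\tau$ as in (2). The target colors may be dependent (Theorem 1).
- *Matching detectors.* If the conditional green rate is at least $\gamma+\varepsilon$ and $n\ge2/\varepsilon^2$, a linear-time detector tolerates $c\tau n$ deletions with both errors at most $e^{-c\varepsilon^2n}$ (Theorem 2).
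- *A sharp threshold.* Put $\kappa=\varepsilon^2/(2\gamma(1-\gamma))$. For independent watermarked colors with $\varepsilon\to0$ and $\kappa h\to\infty$, the threshold is $(1+o(1))\,n\max\{1/h,\kappa/\ln(1/\kappa)\}$, provided this quantity diverges (Theorem 3).
- *Other detectors.* For a uniform language model whose vocabulary size tends to infinity, access to the text and the entire key does not remove the limit (Theorem 4). For a growing width $h\le n^{1/4}$, the z-test falls short of the optimum by an unbounded factor. For any fixed $h\ge1$, the Exp test is defeated by $O(\sqrt n/\ln n)$ deletions (Theorem 5).

Sec. 2 reviews earlier work and Sec. 3 defines the model. Sec. 4 describes the constructions, Sec. 5 states the guarantees, and Sec. 6 discusses their scope. The appendices contain the proofs.

## 2. Related Work

**Filtering and context hashing.** The closest work is Hong et al. (2026), from which we take the problem of a safe deletion budget. Their color-preserving model corresponds to $h=0$ below, and our results do not contradict their theorems in that model. It is well known that an edit changes later colors (Kirchenbauer et al., 2023). Liu (2026) accounts for this effect exactly at width one, for the purpose of removing a watermark. Li et al. (2024) derive optimal detection boundaries when watermarked text is randomly edited. We study worst-case edits under the null hypothesis.

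**Watermark forgery.** Forgeries can be produced by learning a green list (Jovanović et al., 2024) or by modifying watermarked text (Pang et al., 2024). Gloaguen et al. (2024) detect statistical traces left by learning-based forgers. Milis et al. (2026) evaluate forgery by word edits guided by token scores, and defend against it with a second, private key. We know of no earlier determination of the number of deletions needed to defeat every color-based detector as a function of context width and signal strength.

**Sampling and robust testing.** Several classical ideas enter our proofs.

- Rejection sampling against a keyed hash is standard in steganography (Hopper et al., 2002).
- The position of one change can carry logarithmically many bits, as in Crandall's matrix embedding (see Westfeld, 2001).
- Simulating one distribution from another takes a number of candidates exponential in their relative entropy (Harsha et al., 2010; Günlü and Bloch, 2026).
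- Marton's (1986) coupling inequality gives a square-root cost when whole blocks may be replaced freely.
- Limiting the influence of individual observations is a basic device of robust testing (Huber, 1965).

Our main addition is an exact sampler that obtains many independent candidates for the price of about one deletion, without disturbing the law of neighboring colors.

## 3. Preliminaries

**Texts and colors.** Fix a green ratio $\gamma\in(0,1)$ and write $\gamma_*=\min\{\gamma,1-\gamma\}$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\gamma$ and may change between occurrences.

For a context width $h\ge0$ and vocabulary $\mathcal V$, the key is a random table $K:\mathcal V^{h+1}\to\{0,1\}$. Its entries are independent with law $P=\mathrm{Ber}(\gamma)$, and $1$ means green. A natural text $\langle t_{1-h},\dots,t_{n+s}\rangle$ is independent of $K$ and has pairwise distinct tokens. Its first $h$ tokens supply context and are neither scored nor deleted. Distinctness ensures that different tuples of positions have independent colors.

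**Filters.** A filter with budget $s$ keeps a set $I=\{i_1<\dots<i_n\}\subseteq\{1,\dots,n+s\}$. It may use the text, the key, and private randomness. With $i_j=j$ for $j\le0$, the residual colors are
$$X_I=\bigl(K(t_{i_{j-h}},\dots,t_{i_j})\bigr)_{j=1}^n .$$
We call the position tuple $(i_{j-h},\dots,i_j)$ a *window*. Smaller deletion sets are covered by scoring the first $n$ survivors. Since the tokens are distinct, every deletion set is a 1-gram signature in the sense of Hong et al.

**Watermarked colors.** For $0<\varepsilon<1-\gamma$, put
$$Q=\mathrm{Ber}(\gamma+\varepsilon),\qquad \kappa=\frac{\varepsilon^2}{2\gamma(1-\gamma)}.$$
Thus $\kappa$ is the leading term of $\mathrm{KL}(Q\Vert P)$. Our reference alternative is $Q^n$. More generally, let $\mathcal M_\varepsilon(n)$ be the set of laws on $\{0,1\}^n$ under which each color, given the earlier ones, is green with probability in $[\gamma,\gamma+\varepsilon]$.

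This class covers the Kgw watermark of Kirchenbauer et al. for every language model, under the usual idealization that each generation step uses a fresh green list. Indeed, with logit bias $\delta>0$ and green probability mass $G$, the next token is green with probability $\psi(G)=e^\delta G/(1-G+e^\delta G)$. We have $\mathbb EG=\gamma$, and $\psi$ is concave with $\psi(G)\ge G$. The color law therefore lies in $\mathcal M_\varepsilon(n)$ for
$$\gamma+\varepsilon=\psi(\gamma).\tag{1}$$

**Detectors and risk.** A color-based detector is a map $\varphi:\{0,1\}^n\to[0,1]$ giving the probability of declaring a watermark. Define
$$\mathrm{FPR}_s(\varphi)=\mathbb E\max_I\varphi(X_I),\qquad 
R(n,s)=\inf_\varphi\bigl\{\mathrm{FPR}_s(\varphi)+1-\mathbb E_{Q^n}\varphi\bigr\}.$$
Ignoring the text gives risk $1$. The maximum includes $I=\{1,\dots,n\}$, so $\mathrm{FPR}_s$ covers both stages of a deterministic two-stage detector.

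## 4. Method

### 4.1 Forging by Backtracking

The filter builds its output in blocks of at most $h+1$ tokens. Each block has a short *head* followed by a *tail*. Every tail window contains the whole head, so changing the head redraws all tail colors.

For example, let $h=5$ and let the available tokens be $\mathtt{ABCDEFG}$. With a head of length three, the filter can try
$$\mathtt{ABC\,|\,DEF},\qquad \mathtt{ABD\,|\,EFG},\qquad \mathtt{ACD\,|\,EFG},\qquad \mathtt{BCD\,|\,EFG}.$$
The four tails have independent colors, yet no candidate uses more than one deletion. The filter can therefore run rejection sampling on the tail without paying for rejected attempts.

The head must also have the watermarked law, so it is produced by a simpler sampler. The order of the attempts matters as well. Because the deletion moves backward, every inspected window outside the output contains a token that is ultimately deleted. Such windows cannot reappear in later blocks. Appendix B gives the full construction.

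### 4.2 Two Robust Detectors

Let $\zeta\in(0,1/2)$ be a slack parameter.

The *vote detector* has a length parameter $w\le n$. Let $E_w=\{x:Q^w(x)>P^w(x)\}$, which is a threshold condition on the green count, and put
$$\Delta=Q^w(E_w)-P^w(E_w)=d_{\mathrm{TV}}(P^w,Q^w).$$
Each of the $n'=n-w+1$ runs of $w$ consecutive colors casts one vote if it lies in $E_w$. The detector flags the text if there are at least $n'(Q^w(E_w)-\zeta\Delta)$ votes. A very green run thus counts no more than a moderately green one.

The *count detector* flags the text if it has at least $(\gamma+(1-\zeta)\varepsilon)n$ green tokens. It is used for very wide contexts, where the number of available deletion sets is what restricts the filter.

## 5. False-Positive Analysis

The results are expressed through the rate
$$
\tau=\tau(\varepsilon,h)=
\begin{cases}
\varepsilon/\sqrt{h+1}, & h+1\le\varepsilon^{-2},\\[2pt]
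1/(h+1), & \varepsilon^{-2}<h+1\le\varepsilon^{-2}\ln(e/\varepsilon),\\[2pt]
\varepsilon^2/\ln(e/\varepsilon), & h+1>\varepsilon^{-2}\ln(e/\varepsilon).
\end{cases}\tag{2}
$$

### 5.1 A Limit for Every Color-Based Detector

**Theorem 1.** *In the model of Sec. 3, for all $n,s,h,\varepsilon$ and every $\mu\in\mathcal M_\varepsilon(n)$, there is a filter with budget $s$ whose residual color law is within total variation distance $C(1+\tau n)/(s+1)$ of $\mu$. Consequently, every color-based detector satisfies*
$$\mathrm{FPR}_s(\varphi)\ \ge\ \mathbb E_\mu\varphi-\frac{C(1+\tau n)}{s+1}.$$

The filter does not depend on the detector. Its only error comes from exhausting the budget. Once $s\gg1+\tau n$, filtered natural text is flagged about as often as watermarked text by any test on the colors, including tests designed to recognize tampering.

### 5.2 A Matching Safe Budget

**Theorem 2.** *In the model of Sec. 3, there is $c>0$ with the following property. If $n\ge2/\varepsilon^2$ and $s\le c\tau n$, one of the detectors of Sec. 4.2 has $\mathrm{FPR}_s\le e^{-c\varepsilon^2n}$. Its miss probability is at most $e^{-c\varepsilon^2n}$ under every law whose conditional green probabilities are at least $\gamma+\varepsilon$.*

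By Theorems 1 and 2, once $\varepsilon^2n$ exceeds a constant, the least $s$ with $R(n,s)\ge1/2$ is $\Theta(1+\tau n)$. In particular, take $\varepsilon=\theta/\sqrt n$ for a large constant $\theta$, which models the borderline texts that motivate filtering. For $h+1\le n/\theta^2$, the optimal budget is
$$\Theta\Bigl(\theta\sqrt{n/(h+1)}\Bigr).$$
So no detector improves on $\sqrt n$ at this signal strength, and none attains it when $h\to\infty$.

### 5.3 The Sharp Threshold for Wide Contexts

**Theorem 3.** *In the model of Sec. 3, consider parameters with $\varepsilon\to0$, $\kappa h\to\infty$, and*
$$s^*:=n\max\Bigl\{\frac1h,\ \frac{\kappa}{\ln(1/\kappa)}\Bigr\}\to\infty .$$
*Fix $\eta\in(0,1)$. If $s\le(1-\eta)s^*$, then $R(n,s)\to0$. If $s\ge(1+\eta)s^*$, then $R(n,s)\to1$.*

The two terms reflect different obstacles. The filter must redraw almost every color, which takes $n/h$ deletions. It must also supply $\kappa n$ nats of relative entropy, and at the critical density each deletion supplies about $\ln(1/\kappa)$. The theorem shows that the same deletions can meet both requirements with no first-order loss.

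### 5.4 Detectors That See the Text and the Key

A detector holding the key could inspect windows that do not occur in the residual text, looking for rejected attempts. The next example shows that this does not help in general.

**Theorem 4.** *Fix $n,s,h$ and $\delta>0$, and define $\varepsilon$ by (1). Let natural text be i.i.d. uniform on $\mathcal V$. Let watermarked text consist of $h$ uniform tokens followed by $n$ tokens generated by Kgw from the uniform language model with key $K$. There is a filter with budget $s$ for which the laws of (key, filtered text) and (key, watermarked text) are within total variation distance*
$$\frac{C(1+\tau n)}{s+1}+o(1)\qquad\text{as }|\mathcal V|\to\infty .$$

### 5.5 The Standard Kgw and Exp Tests

For Exp (Aaronson, 2022), replace the entries of $K$ by independent $\mathrm{Exp}(1)$ scores. The standard test flags a text when its score sum exceeds the upper $\alpha$-quantile of $\Gamma(n,1)$.

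**Theorem 5.** *In the model of Sec. 3, fix $\eta\in(0,1)$. The following hold for all sufficiently large $n$.*

*(a) For the Kgw z-test with fixed threshold $z$, there is $C_1=C_1(\gamma,z,\eta)$ such that $\mathrm{FPR}_s\ge1-\eta$ whenever $1\le h\le n^{1/4}$ and $s=\lceil C_1\sqrt n/\min\{h,\sqrt{h\ln n}\}\rceil$.*

*(b) For the Exp test with fixed level $\alpha$ and fixed $h\ge1$, there is $C_1=C_1(\alpha,\eta)$ such that $\mathrm{FPR}_s\ge1-\eta$ for $s=\lceil C_1\sqrt n/\ln n\rceil$.*

In the weak-signal setting of Sec. 5.2 and the range of part (a), the vote detector therefore tolerates $\Omega(\min\{\sqrt h,\sqrt{\ln n}\})$ times as many deletions as the z-test. Part (b) shows that the $\sqrt n$ scale stated by Hong et al. for score-adaptive attacks on Exp does not survive rehashing, even at width one.

## 6. Discussion and implications

### 6.1 Implications for filter design

A filter can mask scores computed on the original text, or it can remove tokens and hash again. Masking has the law of our $h=0$ model, whatever the width of the hash, and its optimal budget has order $\varepsilon n$. In the first regime of (2), rehashing divides this budget by $\sqrt{h+1}$, and no color-based detector recovers the loss. Masking is therefore the safer implementation when signatures may depend on the key. It is unavailable when a third party deletes tokens before submitting the text.

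### 6.2 Limitations and future directions

Our filters are chosen for a given text with access to the key. The results bound worst-case guarantees. They do not show that a signature trained on other documents is equally harmful, and they do not apply to a test whose key is hidden from the filter.

Real text repeats tokens, and we impose no fluency constraint on deletions. Theorem 2 needs a lower bound on the watermark strength at every position. Theorem 4 takes the vocabulary limit with all other parameters fixed. We have not determined the leading constant when $\varepsilon^2h$ stays bounded, or the optimal budget over all detectors for Exp.

## Appendix A. Likelihood-Ratio Estimates

Let
$$\Lambda_k(x)=\frac{Q^k(x)}{P^k(x)}=\prod_{i=1}^k(1+d_i),\qquad d_i=\frac{\varepsilon(x_i-\gamma)}{\gamma(1-\gamma)}.$$
Expectations and norms of functions of $\Lambda_k$ are taken under $P^k$. We have $\mathbb Ed_i=0$, $\mathbb Ed_i^2=2\kappa$, and $|d_i|\le\varepsilon/\gamma_*$.

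**Proposition 1.** *If $1\le k\le\varepsilon^{-2}$, then $\|\Lambda_k-1\|_4\le C\varepsilon\sqrt k$ and $d_{\mathrm{TV}}(P^k,Q^k)\ge c\varepsilon\sqrt k$.*

*Proof.* Suppose $\mathbb E[Y\mid X]=0$, and write $x=\|X\|_4$ and $y=\|Y\|_4$. Expansion and Hölder's inequality give
$$\mathbb E(X+Y)^4\le x^4+6x^2y^2+4xy^3+y^4\le(x^2+4y^2)^2.$$
Take $Y=\Lambda_{i-1}d_i$. With $X=\Lambda_{i-1}$, induction gives $\|\Lambda_i\|_4^2\le(1+4\varepsilon^2/\gamma_*^2)^i\le C$ for $i\le k$. With $X=\Lambda_{i-1}-1$, we then get
$$\|\Lambda_i-1\|_4^2\le\|\Lambda_{i-1}-1\|_4^2+C\varepsilon^2 .$$
This proves the first bound.

For the second, $\|\Lambda_k-1\|_2^2=(1+2\kappa)^k-1\ge2\kappa k$. Hölder's inequality gives $\|\Lambda_k-1\|_1\ge\|\Lambda_k-1\|_2^3/\|\Lambda_k-1\|_4^2\ge c\varepsilon\sqrt k$. ∎

## Appendix B. Exact Sampling by Deletion

### B.1 Ordered samplers

A *node* of depth $d$ is a strictly increasing tuple $v=(v_1,\dots,v_d)$ of positive integers. Nonempty nodes carry independent labels $\xi(v)\sim P$. A node $v$ is *left of* $a$ if they differ in a common coordinate and $v_i<a_i$ at the first such coordinate.

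A *sampler* for a law $\nu$ on $\{0,1\}^b$ is a randomized procedure that almost surely reads finitely many labels, all at depth at most $b$. It outputs a node $a$ of depth $b$ such that:

1. the labels of the $b$ nonempty prefixes of $a$ have joint law $\nu$;
2. every node read is a prefix of $a$ or is left of $a$.

Its *cost* is $D=a_b-b$, the number of integers skipped. We may assume that it reads all prefixes of its output. We repeatedly use the fact that, given the history of an adaptive procedure, its unread labels remain independent with law $P$.

Given a node $a$ and an integer $r$ at least as large as its entries, the nodes $(a,r+v_1,\dots,r+v_d)$ form a copy of the tree. Running a sampler on this copy is called running it *below $a$ with offset $r$*. The default offset is the last entry of $a$.

**Proposition 2.**

*(a) Every law on $\{0,1\}^b$ has a sampler with expected cost at most $b/\gamma_*$. The law $Q^b$ has one with expected cost $\varepsilon b/\gamma$.*

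*(b) Samplers for $Q^b$ and $Q^{b'}$ combine into a sampler for $Q^{b+b'}$ whose cost is the sum of their costs.*

*(c) A sampler for $Q^b$ yields a sampler for any $\nu\in\mathcal M_\varepsilon(b)$ with the same cost distribution.*

*Proof.* (a) At each depth let $q$ be the required conditional law of the next label, and put $m=\max_xq(x)/P(x)$. Scan the children from left to right, accepting label $x$ with probability $q(x)/(mP(x))$. The accepted label has law $q$, and the expected number of skipped children is $m-1$. We always have $m\le1/\gamma_*$, and $m=1+\varepsilon/\gamma$ when $q=Q$.

(b) Run the second sampler below the output of the first. That subtree is unread by property 2.

(c) For a node $v$, let $q_v$ be the green probability prescribed by $\nu$ given the labels of the proper prefixes of $v$. Put $\pi_v=(q_v-\gamma)/\varepsilon\in[0,1]$. Define an auxiliary label $\beta(v)$ to equal $\xi(v)$ with probability $\pi_v$, and to be a fresh $P$-bit otherwise.

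Given all labels of both kinds at smaller depths, the pairs $(\xi(v),\beta(v))$ at one depth are independent, and each has a symmetric law. Hence the same joint law arises if we first draw all $\beta(v)$ independently from $P$ and then generate $\xi$ in order of depth. In this description, $\xi(v)$ copies $\beta(v)$ with probability $\pi_v$ and is a fresh $P$-bit otherwise.

Run the given sampler on $\beta$. Its output is independent of the coins used to generate $\xi$ in the second description, and the $\beta$-labels along the output have law $Q^b$. Given the earlier labels on this path, the next $\xi$-label is therefore green with probability
$$\pi_v(\gamma+\varepsilon)+(1-\pi_v)\gamma=q_v .$$
This proves property 1. Computing $\beta(v)$ reads only prefixes of $v$, so property 2 is preserved. ∎

### B.2 The backtracking step

**Proposition 3.** *Let $N,k\ge1$, and suppose $Q^j$ has a sampler of expected cost at most $A$ for every $j\le N$. Write $\Lambda_k=f_0+f_1+f_2$, where $f_i\ge0$, $f_0\le1$, and $f_1\le M$. Put $p_i=\mathbb Ef_i$ and, when $p_i>0$, $\nu_i=f_iP^k/p_i$. If $p_2>0$, suppose $\nu_2$ has a sampler of expected cost at most $B$. Then $Q^{N+k}$ has a sampler with*
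$$\mathbb ED\ \le\ 2A+(1-p_0)+\frac{k}{\gamma_*}\,p_1e^{-(N-1)p_1/M}+p_2B.\tag{3}$$
*If $f_0=0$, this sampler always has $D\ge1$.*

*Proof.* Run the sampler for $Q^N$ to obtain a head $a$. For $1\le j\le N$, define an alternative head $a^{(j)}$ by running the sampler for $Q^{N-j+1}$ below $(a_1,\dots,a_{j-1})$ with offset $a_j$. This uses only the region
$$\mathcal R_j=\{v:\ v_i=a_i\text{ for }i<j,\ v_j>a_j\}.$$
These regions are disjoint, and none was read while producing $a$.

The *plain tail* of a head consists of the $k$ consecutive integers after its last entry. The sampler proceeds as follows, building each alternative head only when it is needed.

1. Read the labels $y$ along the plain tail of $a$. Output this path with probability $f_0(y)$.
2. Otherwise choose $i\in\{1,2\}$ with probability $p_i/(1-p_0)$. If $i=1$, try $j=N,N-1,\dots,2$ in turn. Read the labels $y$ along the plain tail of $a^{(j)}$, and output that path with probability $f_1(y)/M$.
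3. If nothing has been output, run a sampler for $\nu_i$ below $a^{(1)}$. For $i=1$, use Proposition 2(a).

*Law.* For the analysis, imagine that all heads are built in advance. Each has color law $Q^N$. They are distinct nodes, and building them reads nothing deeper than level $N$. Their subtrees are therefore disjoint and unread. It follows that the pair consisting of the index of the chosen head and the tail colors is independent of the construction of the heads.

Step 1 outputs tail colors $y$ with probability $f_0(y)P^k(y)$. Branch $i\in\{1,2\}$ is entered with probability $p_i$ and produces a tail with law $\nu_i$. The tail law is thus $(f_0+f_1+f_2)P^k=Q^k$, and the full path has law $Q^{N+k}$.

*Order.* Property 2 is immediate if step 1 accepts. Suppose the output extends $a^{(j)}$. Each node read before $a^{(j)}$ was built is of one of three kinds:

- a prefix of $(a_1,\dots,a_{j-1})$;
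- a node left of $(a_1,\dots,a_{j-1})$;
- a node that begins with $(a_1,\dots,a_{j-1})$ and has $j$-th entry at most $a_j$.

Since $a^{(j)}_j>a_j$, each is a prefix of the output or is left of it. The remaining reads satisfy property 2 because the component samplers do.

*Cost.* If the sampler that builds $a^{(j)}$ has cost $D_j$, then
$$a^{(j)}_N-N=(a_j-j)+1+D_j\le(a_N-N)+1+D_j .$$
This quantity is at least $1$ and has mean at most $2A+1$. The choice of head is independent of these costs, so the head contributes at most $2A+(1-p_0)$ in expectation. Plain tails cost nothing. Step 3 occurs with $i=1$ with probability $p_1(1-p_1/M)^{N-1}$, and with $i=2$ with probability $p_2$. This gives (3). If $f_0=0$, an alternative head is always used, so $D\ge1$. ∎

### B.3 Short blocks

**Proposition 4.** *For $b\le\varepsilon^{-2}$, the law $Q^b$ has a sampler with expected cost at most $C\varepsilon\sqrt b$.*

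*Proof.* Put $u=\varepsilon\sqrt b\le1$. Proposition 2(a) handles $b\le b_0$ for any constant $b_0=b_0(\gamma)$, so assume that $b$ is large.

Take $N=\lceil\sqrt b\rceil$, $k=b-N$, and $m=b^{1/3}$. Proposition 2(a) allows $A=2u/\gamma$ and $B=b/\gamma_*$. With $\Lambda=\Lambda_k$, set
$$
\begin{aligned}
f_0&=(1-u)\min\{\Lambda,1\},\\
f_1&=u\min\{\Lambda,1\}+\min\{(\Lambda-1)_+,\,mu\},\\
f_2&=(\Lambda-1-mu)_+ .
\end{aligned}
$$
These functions sum to $\Lambda$, and $f_1\le M:=2mu$. By Proposition 1,
$$p_1\le1-p_0\le u+\mathbb E|\Lambda-1|\le Cu,\qquad 
p_2\le\frac{\mathbb E(\Lambda-1)^4}{(mu)^3}\le\frac{Cu}{b}.$$
For large $b_0$ we have $p_2\le1/2$. Since $f_1\ge u(\Lambda-f_2)$, it follows that $p_1\ge u/2$, and hence $p_1/M\ge1/(4m)$. Substitution in (3) gives
$$\mathbb ED\le Cu\Bigl(1+b\exp\Bigl(-\frac{\sqrt b-1}{4b^{1/3}}\Bigr)\Bigr)\le Cu.\qquad∎$$

### B.4 Long blocks

We now use the sampler just constructed for the heads and for $\nu_2$.

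**Proposition 5.** *Fix $\zeta\in(0,1/3)$ and write $L=\ln(1/\kappa)$. As $\varepsilon\to0$, uniformly for $b\le(1-3\zeta)L/\kappa$, the law $Q^b$ has a sampler with $\mathbb E(D-1)_+=o(1)$.*

*Proof.* Let $N=\lceil\kappa^{-(1-\zeta)}\rceil$ and $M=\kappa^{-(1-2\zeta)}$. For small $\varepsilon$ we have $N\le\varepsilon^{-2}$. Proposition 4 then gives expected cost at most $A=C\varepsilon\sqrt N=o(1)$ for all lengths up to $N$. This settles $b\le N$.

For $b>N$, put $k=b-N$ and $\Lambda=\Lambda_k$, and take
$$f_0=0,\qquad f_1=\frac{M\Lambda}{M+\Lambda},\qquad f_2=\frac{\Lambda^2}{M+\Lambda}.$$

We first bound $p_2$. Taylor expansion gives $\mathbb E(1+d_i)^{1+\zeta}=1+\zeta(1+\zeta)\kappa(1+O(\varepsilon))$. Using $x/(1+x)\le x^\zeta$ and $(1+\zeta)(1-3\zeta)=1-2\zeta-3\zeta^2$, we obtain, for small $\varepsilon$,
$$p_2\le M^{-\zeta}\,\mathbb E\Lambda^{1+\zeta}\le\exp\bigl(-(3\zeta^3-O(\varepsilon))L\bigr)\le\kappa^{2\zeta^3}.$$

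Next we construct a sampler for $\nu_2$. Changing one coordinate from red to green multiplies $\Lambda$ by
$$\rho=\frac{(\gamma+\varepsilon)(1-\gamma)}{\gamma(1-\gamma-\varepsilon)},$$
and so multiplies $f_2$ by a factor in $[1,\rho^2]$. Summing over later coordinates shows that the conditional odds of green under $\nu_2$ lie between $\gamma/(1-\gamma)$ and $\rho^2\gamma/(1-\gamma)$. The upper odds correspond to probability $\gamma+2\varepsilon+O(\varepsilon^2)$. Thus $\nu_2\in\mathcal M_{3\varepsilon}(k)$ for small $\varepsilon$.

Apply Proposition 4 at strength $3\varepsilon$ to pieces of length $\lfloor(3\varepsilon)^{-2}\rfloor$, with a possibly shorter last piece. Proposition 2(b) and (c) then give a sampler for $\nu_2$ with $B=O(1+\varepsilon^2k)=O(L)$. Hence $p_2B=o(1)$.

Finally, $p_1\ge1/2$ and $(N-1)/M\ge\kappa^{-\zeta}/2$ for small $\varepsilon$. The third term of (3) is therefore at most $(L/(\kappa\gamma_*))\exp(-\kappa^{-\zeta}/4)=o(1)$. We conclude that $\mathbb ED\le1+o(1)$. Since $f_0=0$ forces $D\ge1$, the claim follows. ∎

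### B.5 From blocks to texts

Extend the natural text by dummy positions beyond $n+s$. The filter uses its own coins to assign an independent $P$-color to each window that contains a dummy position. All windows now have independent colors.

**Proposition 6.** *Let $\mu\in\mathcal M_\varepsilon(n)$. Split $n$ into blocks of length at most $h+1$, and for each block length $b$ choose a sampler for $Q^b$. Then positions $i_1<\dots<i_n$ of the extended text can be selected so that:*

*(a) the residual colors have law exactly $\mu$;*

*(b) $S=i_n-n$ is the sum of the block costs, each distributed as for the chosen sampler;*

*(c) every window read is an output window or contains a skipped position smaller than $i_n$.*

*Proof.* Process the blocks in order, maintaining (c) for the output built so far. Let $r$ be the last kept position, initially $0$. Interpret a node $v$ as keeping $r+v_1,\dots,r+v_d$ next, and label it with the color of the resulting window that ends at $r+v_d$.

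Since $d\le h+1$, this window contains all of $r+v_1,\dots,r+v_d$. Distinct nodes therefore have distinct windows.

None of these windows was read for an earlier block. An earlier window either has all its positions at most $r$, or contains a skipped position smaller than $r$. A current window has neither property. The current labels are thus independent with law $P$, given the history.

Use Proposition 2(c) to sample the conditional law of this block under $\mu$, given the earlier output colors. This proves (a) and (b).

If a node $v$ is left of the block output $a$, with first difference at coordinate $j$, then $a_{j-1}<v_j<a_j$, where $a_0=0$. Its window therefore contains the skipped position $r+v_j$. This maintains (c). ∎

To obtain a filter with budget $s$, keep $i_1,\dots,i_n$ if $S\le s$, in which case none of them is a dummy position. Otherwise keep $1,\dots,n$. Then
$$d_{\mathrm{TV}}\bigl(\mathrm{Law}(X_I),\mu\bigr)\le\mathbb P(S>s).\tag{4}$$

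## Appendix C. Error Bounds for the Detectors

**Proposition 7.** *If $s(h+w)\le(1-2\zeta)\Delta n'$, then $\mathrm{FPR}_s$ and the miss probability of the vote detector under $Q^n$ are both at most $\exp(-2\zeta^2\Delta^2n'/w)$.*

*Proof.* Let $F(X_I)$ be the number of votes, and let $F_0$ be its value for $I=\{1,\dots,n\}$. Run $j$ depends on the $h+w$ positions $i_{j-h},\dots,i_{j+w-1}$. If these are consecutive integers, the run coincides with the run starting at $i_j$ in the unfiltered text.

There are at most $s$ gaps between kept positions, and each affects at most $h+w-1$ runs. The full unfiltered text has $s$ more runs than its first $n$ tokens. Therefore
$$\max_IF(X_I)\le F_0+s(h+w).$$

For independent colors, split the runs by their starting position modulo $w$. Votes within a class are independent. Hölder's inequality and Hoeffding's lemma (Hoeffding, 1963) give $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{wn'\lambda^2/8}$. Each tail at distance $x$ from the mean thus has probability at most $e^{-2x^2/(wn')}$.

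A false positive requires $F_0-\mathbb EF_0\ge\zeta\Delta n'$. A miss requires a downward deviation of at least that size under $Q^n$. ∎

Write $\mathrm{KL}(p\Vert\gamma)$ for the relative entropy between Bernoulli laws. Let $g(x)=x\ln(e(1+1/x))$, with $g(0)=0$. This function is increasing.

**Proposition 8.** *The count detector has miss probability at most $e^{-2\zeta^2\varepsilon^2n}$ under $Q^n$, and*
$$\mathrm{FPR}_s\le\exp\Bigl(n\bigl[g(s/n)-\mathrm{KL}(\gamma+(1-\zeta)\varepsilon\,\Vert\,\gamma)\bigr]\Bigr).$$

*Proof.* The first bound is Hoeffding's inequality. For each fixed $I$, we have $X_I\sim P^n$. Apply Chernoff's bound and sum over the $\binom{n+s}{s}\le e^{ng(s/n)}$ choices of $I$. ∎

## Appendix D. Proofs of the Theorems

### D.1 Proof of Theorem 1

By (4) and Markov's inequality, it suffices to arrange $\mathbb ES\le C(1+\tau n)$. Use blocks of a common length $b$, with a possibly shorter last block. Let $\varepsilon_0=\varepsilon_0(\gamma)$ be sufficiently small.

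If $\varepsilon>\varepsilon_0$, take $b=1$. Proposition 2(a) gives $\mathbb ES=\varepsilon n/\gamma$. This suffices because $\tau\ge\varepsilon^2/\ln(e/\varepsilon)\ge c$.

If $\varepsilon\le\varepsilon_0$ and $h+1\le\varepsilon^{-2}$, take $b=h+1$. Proposition 4 gives
$$\mathbb ES\le(n/b+1)\,C\varepsilon\sqrt b\le C(\tau n+1).$$

In the remaining case, take $b=\min\{h+1,\lfloor L/(2\kappa)\rfloor\}$. Proposition 5 with $\zeta=1/6$ gives expected cost at most $2$ per block. Since $1/b\le C\tau$, the required bound follows.

The detector inequality holds because $\max_I\varphi(X_I)$ is at least the value of $\varphi$ on the output of this filter. ∎

### D.2 Proof of Theorem 2

Both detectors are increasing in the colors. A law with conditional green probabilities at least $\gamma+\varepsilon$ dominates $Q^n$, as one sees by generating both sequences from the same uniform variables. It therefore suffices to bound misses under $Q^n$.

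In the first two regimes of (2), use the vote detector with $\zeta=1/4$ and $w=\min\{h+1,\lfloor\varepsilon^{-2}\rfloor\}$. Then
$$n'\ge n/2,\qquad h+w\le2(h+1),\qquad \frac{\varepsilon\sqrt w}{h+1}\ge\frac{\tau}{\sqrt2}.$$
Proposition 1 gives $\Delta\ge c\varepsilon\sqrt w$. Hence Proposition 7 applies when $s$ is at most a small constant times $\tau n$, and it bounds both errors by $e^{-c\varepsilon^2n}$.

In the third regime, use the count detector with $\zeta=1/2$. If $s/n\le c_0\varepsilon^2/\ln(e/\varepsilon)$ with $c_0$ small, then
$$g(s/n)\le c_0\bigl(3+\ln(2e/c_0)\bigr)\varepsilon^2\le\varepsilon^2/4 .$$
Pinsker's inequality gives $\mathrm{KL}(\gamma+\varepsilon/2\Vert\gamma)\ge\varepsilon^2/2$. Proposition 8 completes the proof. ∎

### D.3 Proof of Theorem 3

Suppose $s\ge(1+\eta)s^*$. Fix $\zeta\in(0,1/3)$ with $1/(1-3\zeta)<1+\eta$. Use the samplers of Proposition 5 with block length
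$$b=\min\{h+1,\lfloor(1-3\zeta)L/\kappa\rfloor\}.$$
Since $s^*\to\infty$, the number of blocks is $m=\lceil n/b\rceil\le(1+o(1))s^*/(1-3\zeta)$. Moreover,
$$S\le m+\sum_{\text{blocks}}(D-1)_+,$$
and the last sum has expectation $o(s^*)$. Markov's inequality gives $\mathbb P(S>s)\to0$. By (4), $R(n,s)\to1$.

Now suppose $s\le(1-\eta)s^*$, and set $\zeta=\eta/4$. By passing to subsequences, we may assume that the same term always attains the maximum in $s^*$.

If $s^*=n/h$, use the vote detector with $w=\lceil\sqrt{h/\kappa}\rceil$. We have $w=o(h)$ and $h=o(n)$. Also $\kappa w\to\infty$, so $\Delta\to1$ by Hoeffding's inequality. Thus $s(h+w)\le(1-\eta+o(1))n$, whereas $(1-2\zeta)\Delta n'=(1-\eta/2+o(1))n$. Proposition 7 applies, and both errors vanish because $n'/w\to\infty$.

If $s^*=n\kappa/L$, then $\kappa n\to\infty$, and
$$g(s/n)\le(1-\eta+o(1))\kappa,\qquad 
\mathrm{KL}(\gamma+(1-\zeta)\varepsilon\Vert\gamma)=((1-\zeta)^2+o(1))\kappa .$$
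Since $(1-\zeta)^2\ge1-\eta/2$, both bounds in Proposition 8 tend to zero. ∎

### D.4 Proof of Theorem 4

Write $V=|\mathcal V|$. Define a reference law $\Pi$ on (key, text) as follows. Choose $h+n$ distinct tokens uniformly. Draw the key entries at the $n$ windows of this text independently from $Q$, and all other entries independently from $P$. We compare both laws in the theorem with $\Pi$.

*Watermarked text.* Relative to an independent key and i.i.d. uniform text, the watermarked pair has density $\prod_{j=1}^ne^{\delta X_j}/W_j$. Here $X_j$ is the $j$-th color and
$$W_j=V^{-1}\sum_{t\in\mathcal V}e^{\delta K(t_{j-h},\dots,t_{j-1},t)}.$$
Under the independent law, $W_j\to\bar W:=1-\gamma+\gamma e^\delta$ in probability, and the tokens are distinct with probability tending to one. By (1), the density of $\Pi$ is $(1+o(1))\prod_je^{\delta X_j}/\bar W$ on texts with distinct tokens, and zero otherwise. Both densities are bounded uniformly in large $V$. Their $L^1$ distance therefore tends to zero.

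*Filtered text.* At a cost of $o(1)$, assume that the natural tokens are uniform and distinct. Run the filter of Theorem 1 with $\mu=Q^n$. Its *transcript* records the position tuples read, their colors, and the output positions.

The law of the transcript does not depend on the token identities. Given the transcript, the tokens therefore remain uniform and distinct. The key entries remain independent with law $P$, except for entries fixed by reads of windows without dummy positions. There are at most $J=\binom{n+s+h}{h+1}$ such entries.

Fix a transcript with $S\le s$. By Proposition 6(c), each fixed entry outside the output windows involves a skipped position. We release these entries, one skipped position at a time, by redrawing them from $P$.

Consider a skipped position $i$, and condition on the tokens at all other positions. Then $t_i$ is uniform over $V'=V-n-s-h+1$ values. Different values of $t_i$ fix disjoint sets of key entries, and these sets are disjoint from the fixed entries that do not involve $i$. Relative to the law with the entries involving $i$ released, the density of the key is thus an average of $V'$ independent variables. Each has mean one and lies in $[0,\gamma_*^{-J}]$. By the Cauchy–Schwarz inequality, the release changes the law of (key, output text) by at most $(\gamma_*^{-J}/V')^{1/2}=o(1)$.

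After at most $s$ releases, only the output windows remain fixed. The resulting law is $\Pi$ conditioned on the output colors in the transcript. Over all transcripts, those colors have law $Q^n$. Averaging gives distance at most $\mathbb P(S>s)+o(1)$ from $\Pi$, and Appendix D.1 bounds this probability. ∎

### D.5 Proof of Theorem 5

Choose $s$ disjoint segments of length $\lfloor(n+s)/s\rfloor$ in $\{1,\dots,n+s\}$. Call $i$ a *candidate* if $i-h,\dots,i+h$ lie in one segment. In both parts, each segment contains $\Omega(\sqrt n)$ candidates, with an implied constant depending on $C_1$.

Deleting a candidate $i$ creates the $h$ windows
$$\{j-h-1,\dots,j\}\setminus\{i\},\qquad i<j\le i+h .$$
Each has a unique interior gap, at $i$. These windows are therefore distinct across candidates, and distinct from all windows without a gap.

In each segment, delete the candidate whose $h$ new scores have the largest sum, breaking ties by position. The other $n-sh$ output windows have no gap. They are independent of this choice, so their centered sum has mean zero and variance at most $n$.

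(a) Put $x=c_0\min\{h,\sqrt{h\ln n}\}$, where $c_0\le1-\gamma$ is a small constant, and let $m=\lceil\gamma h+x\rceil\le h$. We use the standard bound
$$\mathbb P(\mathrm{Bin}(h,\gamma)=m)\ge\frac{e^{-h\,\mathrm{KL}(m/h\Vert\gamma)}}{h+1}$$
(Cover and Thomas, 2006, Theorem 11.1.4). Bounding relative entropy by the $\chi^2$ divergence gives
$$h\,\mathrm{KL}(m/h\Vert\gamma)\le\frac{(x+1)^2}{h\gamma(1-\gamma)}\le\frac{2c_0^2\ln n+2}{\gamma(1-\gamma)}.$$
For small $c_0$ and $h\le n^{1/4}$, each candidate therefore has new score sum at least $\gamma h+x$ with probability at least $cn^{-3/8}$. With probability at least $1-se^{-\Omega(n^{1/8})}$, every segment contains such a candidate.

On this event, the new windows contribute at least $sx\ge c_0C_1\sqrt n$ to the centered green count. Apply Chebyshev's inequality to the remaining windows. For large $C_1$, the z-score is at least $z$ with probability at least $1-\eta$.

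(b) The first new score of a candidate exceeds $(\ln n)/4$ with probability $n^{-1/4}$. With probability $1-o(1)$, every segment contains such a candidate. Scores are nonnegative, so the new windows then contribute at least
$$s\bigl((\ln n)/4-h\bigr)\ge C_1\sqrt n/8$$
to the centered sum for large $n$. The upper $\alpha$-quantile of $\Gamma(n,1)$ is at most $n+\sqrt{n/\alpha}$. Chebyshev's inequality for the remaining windows and a large choice of $C_1$ finish the proof. ∎
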